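\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{When does the union bound give the true error probability of a channel code?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Below the critical rate, Gallager's bound is optimized at $\rho=1$, where it becomes a union bound. For independent random codewords, this regime has been interpreted as a phase in which one competing codeword dominates. We prove a statement of this kind for individual codes. Every discrete memoryless channel has a single-letter critical exponent $E^*$ with the following property. If a code of length $N$ has maximal error probability at most $e^{-N(E^*+\eta)}$, $\eta>0$, then its maximum likelihood error probability is within a constant factor of its union bound. The factor depends only on the channel and on $\eta$, and no smaller non-negative threshold has this property. For binary-input symmetric channels, $E^*$ is the random coding exponent at the critical rate, and the theorem holds with the corresponding threshold for the power-constrained Gaussian channel. For these two classes, the reliability function at every positive rate below the critical rate therefore equals the exponent of a minimum pair energy. In particular, binary-input symmetric channels with equal Bhattacharyya parameters have the same reliability function below the smaller of their critical rates. The minimum energy itself is not evaluated.
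\end{abstract}

\section{Introduction}
A decoding error is a union of exponentially many events, one for each competing codeword. The union bound adds their probabilities, and so needs only information about pairs of codewords. Its accuracy depends on correlations among three or more codewords, which are hard to control for a structured code and are unknown for an optimal one.

Statistical mechanics suggests when these correlations should be harmless. Kabashima \cite{Kabashima} evaluated the ensemble average of Gallager's bound \cite{Gallager1965} by the replica method and found two replica symmetric solutions. The first, RS1, describes many comparable competitors. The second, RS2, describes a single dominant competitor and reproduces the union bound. For independent random codewords the two are exchanged at the critical rate, which accounts for the restriction $\rho\le1$ in Gallager's analysis. He also stressed that this restriction is known to reflect the performance of the best codes for certain channels, although nothing in its derivation suggests so.

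The purpose of this article is to show that the behavior described by RS2 requires neither independence nor an ensemble. It is forced on {\em every} code whose error probability is small enough, and we determine how small. For binary-input symmetric channels and for the Gaussian channel, the condition is met by optimal codes at all rates below the critical rate. The decoder can then be removed from the definition of the reliability function in the whole of this region.

Sections 2 and 3 fix the notation and review earlier bounds. Section 4 proves the main theorem for discrete memoryless channels and shows that its threshold is sharp. Sections 5 and 6 treat binary-input symmetric channels and the Gaussian channel. Section 7 summarizes the results and their limitations. One single-letter inequality is proved in the appendix.

\section{Framework of the assessment}
A code ${\cal C}=(\bx_1,\ldots,\bx_M)$ of length $N$, with $M\ge2$, is used over a memoryless channel $W(\by|\bx)=\prod_{l=1}^NW(y_l|x_l)$. Logarithms are natural unless stated otherwise. Given $\by$, we list the messages in order of decreasing likelihood, breaking ties in favor of the smaller index, and write $r(m,\by)$ for the position of $m$. Maximum likelihood (ML) decoding returns the first message. Its error probabilities are
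\begin{equation}
P_{e,m}=\sum_{\by:\,r(m,\by)>1}W(\by|\bx_m),\qquad
P_e=\frac1M\sum_mP_{e,m},\qquad P_{\max}=\max_mP_{e,m}.
\end{equation}
The {\em union bound} is the mean number of messages that precede the transmitted one,
\begin{equation}
U=\frac1M\sum_{m,\by}W(\by|\bx_m)\,(r(m,\by)-1)
=\frac1M\sum_{m<s}\sum_{\by}\min\{W(\by|\bx_m),W(\by|\bx_s)\}.
\label{union}
\end{equation}
It satisfies $P_e\le U\le B/2$, where
\begin{equation}
B=\frac1M\sum_{m\ne s}\sum_{\by}\sqrt{W(\by|\bx_m)W(\by|\bx_s)}
\label{bhat}
\end{equation}
is the Bhattacharyya bound.

The {\em exponent} of a quantity along a sequence of codes with $N\to\infty$ is the upper limit of $-N^{-1}$ times its logarithm. For $R>0$, the reliability function $E(R)$ is the supremum of the exponents of $P_e$ over sequences with $\liminf N^{-1}\ln M\ge R$. We define $E_U(R)$ in the same way with $U$ in place of $P_e$, so that $E_U(R)\le E(R)$.

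Keeping the $\lceil M/2\rceil$ messages with the smallest $P_{e,m}$ gives a subcode whose $P_{\max}$ is at most twice the original $P_e$. We call this operation {\em halving}. It does not change the asymptotic rate.

\section{Conventional schemes for bounding the error probability}
\subsection{Gallager's bound}
For an input distribution $Q$, let
\begin{equation}
E_0(\rho,Q)=-\ln\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_0(\rho)=\max_QE_0(\rho,Q).
\end{equation}
Random coding gives \cite{Gallager1965,Gallager1968}
\begin{equation}
E(R)\ge E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}\ge E_0(1)-R .
\label{random}
\end{equation}
For the channels of section 5, and with the power-constrained version of $E_r$ for that of section 6, the optimal $\rho$ reaches unity at a critical rate $R_b$. The sphere-packing bound \cite{Shannon1959,SGB} shows that $E(R)=E_r(R)$ for $R\ge R_b$. For $R\le R_b$ we have $E_r(R)=E_r(R_b)+R_b-R$.

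\subsection{Lower bounds from the distance distribution}
Gallager showed that $E_r(R)$ is the true exponent of the average over independent codewords \cite{Gallager1973}. For a fixed code, the union bound has been reversed by Bonferroni-type inequalities and estimates of triple intersections. This approach was developed for the binary symmetric channel (BSC) and the Gaussian channel in \cite{Litsyn,ABL,CohenMerhav,BargMcGregor,Burnashev,BenHaim}. Barg and McGregor \cite{BargMcGregor} explicitly ask for the range in which the union bound is tight, and prove that $E=E_r$ on an interval below $R_b$ for a range of BSCs.

The closest result to ours that we know is Burnashev's additive lower bound for the BSC \cite{Burnashev}. It holds at the level of exponents, and counts neighbors closer than a certain distance with less than their full pairwise error probability. For general channels, Somekh-Baruch \cite{SomekhBaruch} gives a genie-aided upper bound on $E(R)$.

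Our argument makes no estimate of triple intersections. It combines the elementary bound on rank moments from Ar\i kan's analysis of guessing \cite{Arikan} with the subadditivity of entropy. It is related in spirit to the isoperimetric treatment of decoding regions by Tillich and Z\'emor \cite{TillichZemor}.

\section{Accuracy of the union bound for discrete memoryless channels}
\subsection{Critical exponent}
In this section the alphabets ${\cal X}$ and ${\cal Y}$ are finite, and zero transition probabilities are allowed. Fix $\rho>0$. For non-negative weights $\alpha=(\alpha_x)$, put
\begin{equation}
w_x(y)=W(y|x)^{\frac1{1+\rho}},\qquad g_\alpha(y)=\sum_x\alpha_xw_x(y).
\end{equation}
An input distribution $Q$ defines a tilted joint distribution
\begin{equation}
P_Q(x)V_Q(y|x)=\frac{Q(x)w_x(y)g_Q(y)^\rho}{\sum_{y'}g_Q(y')^{1+\rho}} .
\label{tilt}
\end{equation}
Writing $D(V\|W|P)$ for the conditional divergence, we define
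\begin{equation}
E^*(\rho)=\max_QD(V_Q\|W|P_Q),\qquad E^*=E^*(1).
\end{equation}
We call $E^*$ the {\em critical exponent} of the channel.

For a function $f\ge0$ on a probability space, let $\Ent f=\Ex[f\ln f]-\Ex f\ln\Ex f$. This functional is homogeneous of degree one. We write $\Ent_x$ when the measure is $W(\cdot|x)$, in which case $f$ needs to be defined only where $W(y|x)>0$. Since $V_Q(\cdot|x)$ is proportional to $W(\cdot|x)(g_Q/w_x)^\rho$,
\begin{equation}
D(V_Q\|W|P_Q)=\frac{\sum_xQ(x)\Ent_x[(g_Q/w_x)^\rho]}{\sum_yg_Q(y)^{1+\rho}} .
\label{entform}
\end{equation}
The right hand side is continuous in $Q$, so the maximum is attained.

\begin{theorem}\label{main}
Let $W$ be a discrete memoryless channel, and let $\rho,\eta>0$. There is a constant $K=K(W,\rho,\eta)$ such that every code, of any length and size, with
\begin{equation}
P_{\max}\le e^{-N(E^*(\rho)+\eta)}
\label{hyp}
\end{equation}
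satisfies
\begin{equation}
\frac1M\sum_{m,\by}W(\by|\bx_m)\,(r(m,\by)-1)^\rho\le KP_e .
\label{moment}
\end{equation}
In particular, with $\rho=1$, every code with $P_{\max}\le e^{-N(E^*+\eta)}$ satisfies $P_e\le U\le KP_e$.
\end{theorem}

By Markov's inequality, given that an error occurs, the probability that $j$ or more messages precede the transmitted one is at most $Kj^{-\rho}$, whatever the code length.

\subsection{Proof of theorem \ref{main}}
The idea is that, when many competitors share a sum, each output letter sees them only through mixture weights $\alpha$. The tilt of that letter then has the form (\ref{tilt}), and costs at most $E^*(\rho)$. Errors of this kind would be too likely to be compatible with (\ref{hyp}).

\medskip\noindent{\em Step 1: removing the most likely codeword.}
Put $u_m(\by)=W(\by|\bx_m)^{1/(1+\rho)}$. Let $b(\by)$ be the value of $u_m(\by)$ for the message in second position, and let
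\begin{equation}
T(\by)=\sum_{m:\,r(m,\by)>1}u_m(\by),\qquad \Sigma=\sum_{\by}T(\by)^{1+\rho}.
\end{equation}
The messages in positions $2,\ldots,r(m,\by)$ each contribute at least $u_m$ to $T$, so $(r(m,\by)-1)u_m\le T$. Therefore
\begin{equation}
\sum_{m,\by}W(\by|\bx_m)(r(m,\by)-1)^\rho\le\Sigma,\qquad \sum_{\by}b(\by)^{1+\rho}\le MP_e .
\label{arikan}
\end{equation}
It suffices to prove $\Sigma\le KMP_e$.

\medskip\noindent{\em Step 2: a lower bound on entropy.}
On the support of the product measure $W(\cdot|\bx_m)$, define
\begin{equation}
f_m(\by)=\big(T(\by)/u_m(\by)\big)^\rho\,\mathbf 1\{r(m,\by)>1\}.
\end{equation}
Denote expectation and entropy under this measure by $\Ex^{m}$ and $\Ent^{m}$. Then $\sum_m\Ex^mf_m=\Sigma$. The function $f_m$ vanishes outside an event of probability $P_{e,m}$, so Jensen's inequality gives $\Ent^mf_m\ge\Ex^mf_m\,\ln(1/P_{e,m})$. Both sides are read as zero if $P_{e,m}=0$.

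Entropy under a product measure is at most the sum over $l$ of the expected entropies in $y_l$ with the other letters fixed \cite[Theorem 4.10]{BLM}. Together with (\ref{hyp}), this yields
\begin{equation}
N(E^*(\rho)+\eta)\,\Sigma\le\sum_{l=1}^N\sum_{\by_{\setminus l}}\Lambda_l(\by_{\setminus l}),
\label{tensor}
\end{equation}
where $\by_{\setminus l}$ consists of the letters other than $y_l$, and
\begin{equation}
\Lambda_l=\sum_mc_m\Ent_{x_{ml}}\!\big[(T/w_{x_{ml}})^\rho\,\mathbf 1\{r(m,\cdot)>1\}\big],\qquad
c_m=\prod_{i\ne l}w_{x_{mi}}(y_i).
\label{local}
\end{equation}
Here $T$ and $r$ are regarded as functions of $y=y_l$. We have used $u_m=c_mw_{x_{ml}}(y)$ and the homogeneity of $\Ent$.

\medskip\noindent{\em Step 3: reduction to one letter.}
Fix $l$ and $\by_{\setminus l}$. For each letter $x$ that occurs in position $l$, consider the messages with $x_{ml}=x$. The one with the largest $c_m$, and with the smallest index in case of a tie, will be called their {\em leader}. Let $\alpha_x$ be the sum of $c_m$ over the other messages with $x_{ml}=x$. An empty sum is zero.

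Whenever $w_x(y)>0$, these other messages are preceded by their leader, and so are not in first position. Hence
\begin{equation}
T(y)=g_\alpha(y)+t(y),\qquad 0\le t(y)\le|{\cal X}|\,b(y),
\label{split}
\end{equation}
where $t(y)$ is the sum of $u_m$ over the leaders that are not in first position.

For messages that are not leaders, the indicator in (\ref{local}) equals one on the support of the measure. For leaders we use $\Ent_xf\le\ln(1/w_*)\,\Ex f$, where $w_*$ is the smallest positive transition probability. This holds because $f\le\Ex f/w_*$. We obtain $\Lambda_l\le\Psi(\alpha,t)$, where
\begin{equation}
\Psi(\alpha,t)=\sum_x\alpha_x\Ent_x\!\Big[\Big(\frac{g_\alpha+t}{w_x}\Big)^{\rho}\Big]
+\ln\frac1{w_*}\sum_yt(y)\big(g_\alpha(y)+t(y)\big)^\rho .
\end{equation}

The function $\Psi$ does not depend on the code. It is continuous on $[0,\infty)^{\cal X}\times[0,\infty)^{\cal Y}$ and homogeneous of degree $1+\rho$. By (\ref{entform}),
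\[
\Psi(\alpha,0)\le E^*(\rho)\sum_yg_\alpha(y)^{1+\rho}.
\]
On the compact set where $\sum_y(g_\alpha+t)^{1+\rho}=1$, the function $\Psi$ is bounded. The closed subset on which $\Psi\ge E^*(\rho)+\eta/2$ contains no point with $t=0$, so $\sum_yt^{1+\rho}$ is bounded away from zero on it. By homogeneity, there is a constant $K_0=K_0(W,\rho,\eta)$ such that, for all $\alpha$ and $t$,
\begin{equation}
\Psi(\alpha,t)\le\Big(E^*(\rho)+\frac\eta2\Big)\sum_y(g_\alpha+t)^{1+\rho}+K_0\sum_yt^{1+\rho}.
\label{single}
\end{equation}

\medskip\noindent{\em Step 4: summation.}
Insert (\ref{split}) and (\ref{single}) into (\ref{tensor}), and use the second inequality of (\ref{arikan}). This gives
\[
N(E^*(\rho)+\eta)\Sigma\le N\Big(E^*(\rho)+\frac\eta2\Big)\Sigma+NK_0|{\cal X}|^{1+\rho}MP_e .
\]
The theorem follows with $K=2K_0|{\cal X}|^{1+\rho}/\eta$. \qed

\subsection{Sharpness of the threshold}
From here on $\rho=1$. Let $Q$ attain $E^*$, and abbreviate $P=P_Q$ and $V=V_Q$. Let $q$ be the output marginal of $PV$ and $I=I(P,V)$ its mutual information. Equation (\ref{tilt}) shows that $q$ is proportional to $g_Q^2$. It follows that, on the support of $P$,
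\[
V(y|x)=\frac{\sqrt{W(y|x)q(y)}}{k_x},\qquad k_x=e^{-E_0(1,Q)/2}\,\frac{P(x)}{Q(x)} .
\]
Consequently
\begin{equation}
E^*+I=-2\sum_xP(x)\ln k_x=E_0(1,Q)-2D(P\|Q)\le E_0(1).
\label{sumrule}
\end{equation}
For any other channel $V'$ with $D(V'\|W|P)<\infty$ and output marginal $q'$, the same substitution gives
\begin{align}
D(V'\|W|P)+I(P,V')&=E^*+I+2D(V'\|V|P)-D(q'\|q)\nonumber\\
&\ge E^*+I+D(V'\|V|P).
\label{minimizer}
\end{align}

\begin{proposition}\label{sharp}
If $0<\delta<E^*$, there is a sequence of codes with $P_{\max}\le e^{-N(E^*-\delta)}$ for all large $N$, along which $U$ exceeds $P_e$ by an exponentially growing factor.
\end{proposition}

\noindent{\em Proof.}
Let $R=I+\delta$, and consider
\[
E_r(R,P)=\min_{V'}\big\{D(V'\|W|P)+\max(I(P,V')-R,0)\big\}.
\]
By (\ref{minimizer}), the expression in braces exceeds $E^*-\delta$ when $V'\ne V$ on the support of $P$. For $V'=V$ it equals $E^*$. Thus $E_r(R,P)>E^*-\delta$.

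There are codes of constant composition $P_N\to P$, with rates tending to $R$, for which $P_e\le e^{-NE_r(R,P)+o(N)}$ \cite[Theorem 10.2]{CK}. After halving, the same bound holds for $P_{\max}$.

Choose joint types with input marginal $P_N$ that tend to $PV$ and are supported where $W>0$. Let $n(\by)$ count the codewords that have this joint type with $\by$, and let $H$ be the conditional entropy of the output under $PV$. Then $\sum_{\by}n(\by)=Me^{NH+o(N)}$, and at most $e^{N(H+I)+o(N)}$ of the terms are non-zero. By convexity,
\[
\sum_{\by}\binom{n(\by)}2\ge Me^{N(H+\delta)-o(N)}.
\]
Each pair counted here contributes $e^{-N(H+E^*)+o(N)}$ to the last sum in (\ref{union}). Therefore $U\ge e^{-N(E^*-\delta)-o(N)}$. \qed

Nor can the constant $K$ be replaced by $1+o(1)$ in general. For the repetition code on an erasure channel with $|{\cal X}|\ge3$ inputs, $U/P_e=|{\cal X}|/2$ at every length. The exponent of this code exceeds $E_0(1)$, and hence $E^*$.

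\subsection{Consequence for optimal codes}
\begin{corollary}\label{dmc}
For every discrete memoryless channel, $E(R)=E_U(R)$ at every rate $R>0$ with $E(R)>E^*$. This includes all rates $0<R<E_0(1)-E^*$, an interval that is non-empty when the capacity is positive.
\end{corollary}

\noindent{\em Proof.}
Take a sequence of codes whose error exponent exceeds $E^*$. Pass to a subsequence that attains the upper limit, and halve each code. By theorem \ref{main}, $U$ for the halved codes is at most a constant times the original $P_e$. Hence $E_U(R)\ge E(R)$.

The second statement follows from (\ref{random}). If $I>0$, the interval is non-empty by (\ref{sumrule}). If $I=0$, then $V(\cdot|x)=q$ on the support of $P$. This forces $W(\cdot|x)=q$ there, so $E^*=0<E_0(1)$. \qed

\section{Analysis of binary-input symmetric channels}
\subsection{Evaluation of the critical exponent}
A binary-input memoryless symmetric (BMS) channel is equivalent to a BSC whose crossover probability $p\in[0,1/2]$ is drawn independently for each letter and is revealed to the receiver. The output alphabet may be infinite. With $z=2\sqrt{p(1-p)}$, the Bhattacharyya parameter is $Z=\Ex z$. We assume $0<Z<1$.

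The uniform input is optimal in (\ref{random}). It gives $E_0(1)=\ln(2/(1+Z))$, and differentiating at $\rho=1$ gives
\begin{equation}
R_b=\frac{1}{1+Z}\,\Ex\Big[(1+z)\,\varphi\Big(\frac{1-z}{1+z}\Big)\Big],\qquad
\varphi(v)=\ln2-h\Big(\frac{1-\sqrt v}2\Big)=\sum_{j\ge1}\frac{v^j}{2j(2j-1)} .
\label{Rb}
\end{equation}
Here $h$ is the binary entropy function. The rate $R_b$ is the mutual information of the distribution (\ref{tilt}) for $\rho=1$ and uniform $Q$.

Put $\zeta=(1-Z)/(1+Z)$. Since $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(1)=\ln2$,
\begin{equation}
\varphi(\zeta)\le R_b\le\zeta\ln2 .
\label{order}
\end{equation}
The two ends are attained by the BSC and by the binary erasure channel (BEC), respectively.

\begin{lemma}\label{uniform}
For a BMS channel with finite output alphabet, the uniform distribution attains $E^*$. Consequently $E^*=E_0(1)-R_b=E_r(R_b)$.
\end{lemma}

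The first statement is proved in the appendix. The second follows from (\ref{sumrule}) with $P=Q$. The threshold of theorem \ref{main} is thus exactly the value of the reliability function at the transition between RS1 and RS2.

\subsection{The reliability function as a minimum energy}
For a binary code with Hamming distances $d$, equation (\ref{bhat}) becomes
\begin{equation}
B=\frac1M\sum_{m\ne s}Z^{d(\bx_m,\bx_s)} .
\label{energy}
\end{equation}
This is the energy per particle of a configuration with a repulsive pair potential. Let $F(R,Z)$ be the supremum of the exponents of (\ref{energy}) over sequences of binary codes of rate at least $R$, as in section 2. Its definition involves no channel output and no decoder.

\begin{theorem}\label{bms}
For every BMS channel with $0<Z<1$, with finite or infinite output alphabet,
\begin{equation}
E(R)=F(R,Z)\qquad\text{for all }0<R<R_b .
\end{equation}
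\end{theorem}

\noindent{\em Proof.}
The inequality $E(R)\ge F(R,Z)$ follows from $P_e\le B$.

Suppose first that the output alphabet is finite. Under the distribution $\sqrt{W(y|0)W(y|1)}/Z$, the log-likelihood ratio $L$ is symmetric about zero and has finite variance $\sigma^2$. For two words at distance $d$, and independent copies $L_i$ of $L$, Jensen's inequality gives
\[
\sum_{\by}\min\{W(\by|\bx),W(\by|\bx')\}=Z^d\,\Ex\,e^{-|L_1+\cdots+L_d|/2}\ge Z^de^{-\sigma\sqrt N/2}.
\]
Hence
\begin{equation}
e^{-\sigma\sqrt N/2}B\le2U\le B,
\label{UB}
\end{equation}
and $E_U(R)=F(R,Z)$. Corollary \ref{dmc} and lemma \ref{uniform} prove the theorem in this case.

In general, round $p$ down to a multiple of $1/k$. This defines a finite-output channel $W_k$, of which $W$ is a degraded version. Its parameter $Z_k\le Z$ tends to $Z$, and by (\ref{Rb}) its critical rate tends to $R_b$. For $R<R_b$ and large $k$,
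\[
E(R)\le F(R,Z_k)\le F(R,Z)+\ln(Z/Z_k),
\]
where the last step uses $Z_k^d\ge Z^d(Z_k/Z)^N$. Now let $k\to\infty$. \qed

\subsection{Comparison of channels}
\begin{corollary}\label{transfer}
Let $W$ be a BMS channel with $0<Z<1$, and let $E_{\rm BSC}$ be the reliability function of the BSC with the same $Z$. Then
\begin{equation}
E(R)=\begin{cases}E_{\rm BSC}(R),&0<R<\varphi(\zeta),\\[2pt]
\ln\dfrac2{1+Z}-R,&\varphi(\zeta)\le R<R_b .\end{cases}
\end{equation}
\end{corollary}

\noindent{\em Proof.}
The first line is theorem \ref{bms} applied to both channels, in view of (\ref{order}).

For the second, let $R'=\varphi(\zeta)$. The sphere-packing bound for the BSC gives $F(R',Z)\le E_{\rm BSC}(R')=E_0(1)-R'$. A uniformly chosen subcode with $M'$ words has expected energy $B(M'-1)/(M-1)$. Hence $F(R,Z)+R$ is non-increasing in $R$, and $F(R,Z)\le E_0(1)-R$ for $R\ge R'$. Combine this with theorem \ref{bms} and (\ref{random}). \qed

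Every upper bound on the reliability of the BSC below its critical rate therefore applies, without loss, to the BEC, to the binary-input Gaussian channel and to every other BMS channel with the same $Z$. Comparisons between the BEC and the BSC for linear codes, in the different regime of vanishing error probability, are given in \cite{HSS}.

As an example, Burnashev \cite[Corollary 1]{Burnashev} proves that $E_{\rm BSC}(R)=E_r(R)$ for
\[
R>R_1=h\Big(\frac{(1-\sqrt Z)^2}{2(1+Z)}\Big)
\]
when the crossover probability exceeds $0.0079$, which covers $Z\ge0.18$. By corollary \ref{transfer}, $E(R)=E_r(R)$ on $(R_1,R_b)$ for every BMS channel with $0.18\le Z<1$. For the BEC with erasure probability $1/2$, this determines the reliability function between $0.188$ bits and the critical rate of $1/3$ bit.

\subsection{Linear codes and code ensembles}
For a linear code on a finite-output BMS channel, halving is unnecessary. Let $\Pi$ be the probability that some other codeword is at least as likely as the transmitted one. By symmetry, $\Pi$ is the same for all messages. We have $P_{\max}\le\Pi\le B$.

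We also have $\Pi\le2P_e$. Indeed, for each $\by$, the first message contributes to $\Pi$ only if its likelihood equals that of the second. Theorem \ref{main}, lemma \ref{uniform} and (\ref{UB}) now give the following.

\begin{corollary}\label{linear}
Fix a finite-output BMS channel with $0<Z<1$, and fix $\eta>0$. If a linear code satisfies $\min\{2P_e,B\}\le e^{-N(E_r(R_b)+\eta)}$, then $U/K\le P_e\le U$, where $K$ depends only on the channel and on $\eta$. In particular, $P_e=Be^{-O(\sqrt N)}$.
\end{corollary}

The hypothesis can be checked from the weight enumerator alone. Since $K$ is uniform, the conclusion can be averaged over any ensemble of codes that satisfy it, such as a suitably expurgated ensemble of low-density parity-check codes at low noise. For such an ensemble, no evaluation of fractional moments can improve the exponent of the averaged union bound.

\section{Analysis of the Gaussian channel}
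Let $W(\by|\bx)=(2\pi)^{-N/2}e^{-|\by-\bx|^2/2}$, and require $|\bx_m|^2\le NA$ for all codewords, where $A>0$. Sums over $\by$ now become integrals. Put
\begin{equation}
v_*=2+A-\sqrt{4+A^2},\qquad \psi(v)=\frac v4+\frac12\ln\Big(1-\frac v4\Big).
\end{equation}
The known random coding exponent \cite[section 7.4]{Gallager1968} has
\begin{equation}
R_b=\frac12\ln\frac{2+A+\sqrt{4+A^2}}4,\qquad E_r(R_b)=\psi(v_*).
\end{equation}

\begin{theorem}\label{gauss}
For all $A,\eta>0$ there is a constant $K=K(A,\eta)$ such that every code that obeys the power constraint and has $P_{\max}\le e^{-N(E_r(R_b)+\eta)}$ satisfies $P_e\le U\le KP_e$. Consequently, for $0<R<R_b$, the reliability function $E(R)$ is the supremum of the exponents of
\begin{equation}
\frac1M\sum_{m\ne s}e^{-|\bx_m-\bx_s|^2/8}
\label{core}
\end{equation}
over sequences of codes of rate at least $R$ that obey the power constraint.
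\end{theorem}

\noindent{\em Proof.}
Define $u_m$, $b$ and $T$ as in section 4 with $\rho=1$. To obtain continuous densities, we clip the largest weight instead of removing it:
\[
\tilde u_m=\min\{u_m,b\},\qquad S=\sum_m\tilde u_m=T+b .
\]
Draw a message $m$ and an output $Y$ from the joint density $\nu(m,\by)=\tilde u_m(\by)S(\by)/\int S^2$. The probability that $m$ is in first position is
\[
\epsilon=\frac{\int bS}{\int S^2}.
\]
We shall prove that $\epsilon\ge\epsilon_0(A,\eta)>0$. The Cauchy--Schwarz inequality and (\ref{arikan}) then give
\[
MU\le\int S^2\le\epsilon_0^{-2}\int b^2\le\epsilon_0^{-2}MP_e .
\]

Let $D=\Ex\ln[\nu(Y|m)/W(Y|\bx_m)]$. The error event has probability $1-\epsilon$ under $\nu$. It has probability at most $P_{\max}$ under $\nu(m)W(\by|\bx_m)$. By data processing,
\begin{equation}
D/N\ge(1-\epsilon)(\psi(v_*)+\eta)-h(\epsilon).
\label{Dlower}
\end{equation}

For an upper bound, let $X=\bx_m$. Let $\tilde X=X$ if $m$ is not in first position, and otherwise let $\tilde X$ be the codeword in second position. Put
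\[
\bar X=\Ex[\tilde X|Y],\qquad \Delta=\tilde X-\bar X,\qquad \Xi=Y-\bar X .
\]
We use the inner product $\langle\cdot,\cdot\rangle$ given by $N^{-1}$ times the expected scalar product, with norm $\|\cdot\|$. Then $\Delta$ is orthogonal to $\Xi$ and to $\bar X$, and $\|X-\tilde X\|\le2\sqrt{A\epsilon}$. Write $v=\|\Delta\|^2$.

The function $\ln\nu(m,\by)+|\by|^2/2$ is Lipschitz in $\by$. Almost everywhere, the score is
\[
J=\nabla_{\by}\ln\nu(m,Y)=\tfrac12(\tilde X+\bar X)-Y=\tfrac12\Delta-\Xi .
\]
Integration by parts for each $m$ gives $\langle J,X\rangle=0$ and $\langle J,Y\rangle=-1$. The latter implies $\|Y\|^2\le1+\sqrt A\,\|Y\|$. All the norms above are therefore bounded in terms of $A$, as are the constants in the $O$-terms below.

Replacing $X$ by $\tilde X$ in $\langle J,X\rangle=0$ and in $\langle J,Y-X\rangle=-1$, we find
\begin{equation}
\langle\Xi,\bar X\rangle=\frac v2+O(\sqrt\epsilon),\qquad \|\Xi\|^2=1-\frac v2+O(\sqrt\epsilon).
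\label{stein}
\end{equation}
In particular, $v\le2+O(\sqrt\epsilon)$. Since $\|\bar X\|^2\le A-v$, the Cauchy--Schwarz inequality gives
\[
(A-v)\Big(1-\frac v2\Big)-\frac{v^2}4\ge-O(\sqrt\epsilon).
\]
The left hand side is a convex quadratic in $v$, with roots $v_*<2$ and $2+A+\sqrt{4+A^2}>4$. Hence $v\le v_*+O(\sqrt\epsilon)$ when $\epsilon$ is small.

Equation (\ref{stein}) also gives
\[
\|Y-X\|^2=1+\frac v2+O(\sqrt\epsilon),\qquad \|J\|^2=1-\frac v4+O(\sqrt\epsilon).
\]
Stam's inequality \cite{Stam,DCT} states that a density on $\mathbb R^N$ with Fisher information ${\cal I}$ has differential entropy at least $(N/2)\ln(2\pi eN/{\cal I})$. We apply it to each $\nu(\cdot|m)$ and average, using the concavity of the logarithm. The result is
\begin{equation}
\frac DN\le\frac{\|Y-X\|^2-1}2+\frac12\ln\|J\|^2=\psi(v)+O(\sqrt\epsilon)\le\psi(v_*)+O(\sqrt\epsilon),
\end{equation}
because $\psi$ is increasing on $[0,2]$. This contradicts (\ref{Dlower}) if $\epsilon$ is smaller than a constant depending only on $A$ and $\eta$. The first assertion is proved.

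For $R<R_b$ we have $E(R)\ge E_r(R)>E_r(R_b)$. Halving, as in corollary \ref{dmc}, gives $E(R)=E_U(R)$. Finally, the error probability between two words is the standard Gaussian tail at $|\bx_m-\bx_s|/2\le\sqrt{NA}$. It is within a factor $O(\sqrt N)$ of $e^{-|\bx_m-\bx_s|^2/8}$, so $U$ and (\ref{core}) have the same exponent. \qed

\section{Summary and discussion}
We have shown that, on a discrete memoryless channel, the union bound is accurate to within a constant factor for every code whose maximal error exponent exceeds the critical exponent by a fixed margin, and that this threshold is sharp. For BMS channels and for the Gaussian channel, the threshold can be taken to be $E_r(R_b)$. The value $\rho=1$, which enters Gallager's analysis as the limit of validity of Jensen's inequality, therefore marks a change in the way optimal codes fail on these channels. Throughout $0<R<R_b$, a typical error of a halved optimal code involves only a bounded number of competitors, and the reliability function is the solution of a pair-energy problem.

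Three questions are left open. First, we have not evaluated the minimum energy. Whether the expurgated bound is tight at low positive rates remains unknown, although for BMS channels the question now depends only on $R$ and $Z$. Second, for a general discrete memoryless channel, corollary \ref{dmc} covers the rates with $E(R)>E^*$, and we have not shown that these extend up to the critical rate. Third, our results do not justify the general rule for selecting replica solutions used in \cite{Kabashima}. They do locate the regime in which that method can improve on the union bound. It is the regime of exponents at most $E^*$, which includes the neighborhood of the decoding threshold.

\appendix
\section{Proof of lemma \ref{uniform}}
Let $\xi=\sqrt{W(y|1)/W(y|0)}$, with $y$ drawn from $W(\cdot|0)$, so that $\Ex\xi=Z$. By symmetry, the corresponding ratio for input $1$ has the same distribution. Define $G(\kappa)=\Ent(\kappa+\xi)$ for $\kappa>0$.

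If $Q$ is a point mass, (\ref{entform}) vanishes. Otherwise, put $\kappa=Q(0)/Q(1)$ and define $\gamma\ge0$ by $\kappa+1/\kappa=2+2\gamma$. For $\rho=1$, equation (\ref{entform}) becomes
\[
D(V_Q\|W|P_Q)=\frac{G(\kappa)+G(1/\kappa)}{2(1+Z+\gamma)} .
\]
We must therefore prove
\begin{equation}
G(\kappa)+G(1/\kappa)-2G(1)\le\frac{2\gamma}{1+Z}\,G(1).
\label{goal}
\end{equation}

Taylor's formula for $x\ln x$ about $\kappa+Z$, with the remainder in integral form, gives
\begin{equation}
G(\kappa)=\Ex\Big[(\xi-Z)^2\int_0^1\frac{\theta\,d\theta}{\kappa+c}\Big],\qquad c=\theta Z+(1-\theta)\xi .
\end{equation}
For $c\ge0$,
\[
\frac1{\kappa+c}+\frac1{1/\kappa+c}-\frac2{1+c}
=\frac{2\gamma(1-c)}{(1+c)\,[(1+c)^2+2c\gamma]}\le\frac{2\gamma\max(1-c,0)}{(1+c)^3}.
\]
Thus (\ref{goal}) follows if, for every fixed $\xi\ge0$,
\begin{equation}
\int_0^1\theta\,\omega(c)\,d\theta\ge0,\qquad
\omega(c)=\frac1{1+c}-\frac{(1+Z)\max(1-c,0)}{(1+c)^3}.
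\label{last}
\end{equation}
We have $\omega(c)>0$ for $c\ge1$. For $0\le c\le1$,
\[
\omega(c)=\frac{c^2+(3+Z)c-Z}{(1+c)^3}\ge\frac{3c-Z}{(1+c)^3}.
\]

If $\xi\ge Z$, then $c\ge Z$, and the integrand in (\ref{last}) is non-negative. If $\xi<Z$, then $\theta Z\le c\le1$. In this case $\omega(c)\ge Z(3\theta-1)$ for $\theta\le1/3$, and $\omega(c)\ge Z(3\theta-1)/8$ for $\theta\ge1/3$. The integral is therefore at least
\[
Z\Big(-\frac1{54}+\frac18\cdot\frac{14}{27}\Big)=\frac{5Z}{108}>0 .
\]
This proves (\ref{last}) and the lemma. \qed

\end{document}
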